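# Fully polynomial learning under random attribute noise: a characterization for classes closed under renaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which boolean concept classes closed under renaming of variables are PAC learnable when each attribute is flipped independently with probability $\nu<1/2$. The sample size must be polynomial in $1/(1-2\nu)$ as well as in the usual parameters, and hypotheses need not belong to the class. Such a class is learnable if and only if all its concepts, or all their complements, are approximate zero sets of polynomials of bounded degree and polynomially bounded height. One algorithm learns all these classes in polynomial time, given only an upper bound on $\nu$. In this setting, therefore, neither unlimited computation nor knowledge of the exact noise rate makes any further class learnable.

*Keywords:* Computational learning theory; PAC learning; Attribute noise; Polynomial method; Design of algorithms

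## 1. Introduction

Sloan [18] compared four types of noise in Valiant's distribution-free model of learning [19]. For three of them, the rate that can be tolerated with unlimited computation hardly depends on the concept class. Malicious noise must have rate below about the accuracy parameter [11]. Random and malicious misclassification can be tolerated at any rate below $1/2$ by minimizing disagreements [1, 18]. For the fourth type, random attribute noise, Sloan showed that minimizing disagreements fails. This leaves two questions: which classes can be learned, and what should replace minimizing disagreements?

Some sufficient conditions are known. Monomials can be learned given a bound on the noise rate [8]. Given the exact rate, so can $k$DNF [17] and classes learnable from statistical queries that each read few attributes [7]. Bshouty, Jackson and Tamon [4] proved general bounds for the uniform distribution. We know of no characterization in the distribution-free case. Cheraghchi et al. [5] ask for one in a related model, list learning with unequal noise rates.

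Here we answer both questions for every class that is closed under renaming variables, when learners must be polynomial in $1/(1-2\nu)$ as in Angluin and Laird's bound [1]. We show that the following are equivalent.

- The class is learnable from polynomially many examples, given unlimited time and the exact noise rate.
- The class is learnable in polynomial time, given only a bound on the noise rate.
- Either all its concepts or all their complements are defined by approximate polynomial equations of bounded degree and polynomially bounded height.

The replacement for minimizing disagreements is to find the equations satisfied by the examples of one label.

Several consequences follow in the same setting. A class of monotone functions is learnable only if it lies in $k$CNF or in $k$DNF for some $k$. Systems of bounded-degree equations with small integer coefficients are learnable, but single linear equations with large coefficients are not. The union of two learnable classes need not be learnable. Finally, any class learnable with attribute noise, however slowly, is learnable in polynomial time with random misclassification noise, and the converse fails. So Sloan's finding that attribute noise is the more harmful of these two extends to arbitrary algorithms.

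For a single fixed noise rate the characterization does not hold in general. We show that it does hold for monotone (more generally, unate) classes that are also closed under fixing variables.

## 2. Definitions and notation

### 2.1. Concept classes

We treat a concept both as a subset of $\{0,1\}^n$ and as a boolean function. A class is a union $C=\bigcup_{n\ge1}C_n$, where $C_n$ consists of concepts on $n$ variables. The error of a hypothesis $h$, for target $c$ and distribution $D$, is $D(h\,\triangle\,c)$.

**Definition 1.** A class $C$ is *closed under renaming* if, for every $c\in C_n$ and every injection $\pi:\{1,\dots,n\}\to\{1,\dots,n'\}$, the function $x\mapsto c(x_{\pi(1)},\dots,x_{\pi(n)})$ belongs to $C_{n'}$.

Monomials, $k$DNF, decision lists, halfspaces, parities, and formulas or circuits of size at most a given nondecreasing function of $n$ all have this property.

Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. On $\{0,1\}^n$, a polynomial of degree at most $k$ has a unique expansion $p=\sum_{|S|\le k}w_S\chi_S$, with at most $(n+1)^k$ terms. Its *height* is $\max_x|p(x)|$. By Parseval's identity, the Euclidean norm $\|w\|$ is at most the height.

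For symmetric matrices, $\|\cdot\|$ is the operator norm, $\lambda_{\min}$ is the least eigenvalue, and $A\preceq B$ means that $B-A$ is positive semidefinite. Total variation distance is denoted by $d_{\rm TV}$.

### 2.2. Noise

The oracle $\mathrm{RAT}_\nu$ draws $x$ from an unknown distribution $D$ and returns $(\tilde x,c(x))$. Here $\tilde x$ is obtained by flipping each bit of $x$ independently with probability $\nu$. The error of a hypothesis is still measured on noiseless instances.

If $x$ has distribution $P$, we write $\tilde P$ for the distribution of $\tilde x$. With $\rho=1-2\nu$,

$$\mathrm E_{\tilde P}\,\chi_S=\rho^{|S|}\,\mathrm E_P\,\chi_S. \tag{1}$$

**Definition 2.** A class $C$ is *learnable from* RAT if some algorithm, given $n,\varepsilon,\delta$ and the exact rate $\nu<1/2$, outputs a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$, for every $c\in C_n$ and every $D$. The number of examples must be polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/(1-2\nu)$. The running time and the hypothesis are unrestricted.

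The class is *polynomially learnable from* RAT if the same guarantee is met by an algorithm that is given only a bound $\nu_b$ with $\nu\le\nu_b<1/2$. Its running time, and the time to evaluate its hypothesis, must be polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/(1-2\nu_b)$.

### 2.3. Algebraic classes

**Definition 3.** A *$\tau$-equation* for $F\subseteq\{0,1\}^n$ is a real polynomial $p$ such that

$$|p(x)|\le\tau\quad(x\in F),\qquad |p(x)|\ge1\quad(x\notin F).$$

For an integer $k\ge1$, the set $F$ is *$k$-algebraic* if for every $0<\tau\le1/2$ it has a $\tau$-equation of degree at most $k$ and height at most $(n/\tau)^k$. A class is *algebraic* if, for some $k$, all its concepts are $k$-algebraic. It is *co-algebraic* if the complements of its concepts form an algebraic class.

Polynomials of this kind underlie approximate nondeterministic degree [12]. Similar one-sided approximations have been used for reliable learning [9].

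The main example is the solution set of a system $q_1=\dots=q_r=0$, where the $q_i$ are multilinear in $x_1,\dots,x_n$, have degree at most $k$, and have integer coefficients of absolute value at most $n^k$. After discarding linearly dependent equations we have $r\le(n+1)^k$. Then $\sum_i q_i^2$ is a $0$-equation of degree at most $2k$ and height at most $(2n)^{5k}$, so the set is $5k$-algebraic.

A clause of length at most $k$ is one such equation. Hence $k$CNF is algebraic and $k$DNF is co-algebraic. The concept "exactly half of the variables in $S$ are 1" is also of this form, and it lies in neither $k$CNF nor $k$DNF when $|S|$ is large and even.

We will use two facts about exact equations. Zero sets are always taken in $\{0,1\}^n$.

**Lemma 4.** *If $F$ has a $\tau$-equation of degree at most $k$ for every $\tau>0$, then $F$ is the zero set of a polynomial of degree at most $k$.*

**Proof.** Let $v(x)=(\chi_S(x))_{|S|\le k}$, and let $x\notin F$. A relation $v(x)=\sum_{y\in F}a_yv(y)$ would give $1\le\tau\sum_y|a_y|$ for every $\tau>0$, which is impossible. So some polynomial of degree at most $k$ vanishes on $F$ but not at $x$. A generic linear combination of these polynomials has zero set $F$. $\square$

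**Lemma 5** (Kothari, Kovacs-Deak, Wang and Yang [12, Fact 3 and Theorem 4]). *If $f^{-1}(0)$ and $f^{-1}(1)$ are both zero sets of polynomials of degree at most $k$, then the boolean function $f$ has degree at most $16k^4$.*

## 3. Attribute noise results

**Theorem 6.** *For a class $C$ closed under renaming, the following are equivalent, with learnability as in Definition 2.*

(a) *$C$ is learnable from* RAT.

(b) *$C$ is polynomially learnable from* RAT.

(c) *$C$ is algebraic or co-algebraic.*

Clearly (b) implies (a). Section 3.1 shows that (c) implies (b), and Section 3.2 shows that (a) implies (c).

### 3.1. One algorithm for all algebraic classes

Exchanging the two labels turns a co-algebraic class into an algebraic one. It therefore suffices to prove the next theorem, which needs no closure assumption.

**Theorem 7.** *For each fixed $k$, the class of all intersections of $k$-algebraic sets is polynomially learnable from* RAT.

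The algorithm appears in Fig. 1. It adapts two ideas from statistics. Its hypothesis is a level set of a regularized Christoffel function, a device that Lasserre and Pauwels [13] use to estimate supports. It finds the noise rate by removing noise until a moment matrix becomes singular, as Lindsay [14] does for the variance of a normal mixture.

Let $v(x)=(\chi_S(x))_{|S|\le k}$, let $N$ be the number of its entries, and let $\rho_b=1-2\nu_b$. Set

$$\tau=\frac{\varepsilon}{3N},\qquad W=\Big(\frac n\tau\Big)^k,\qquad \lambda=\frac{\tau^2}{W^2},\qquad \sigma=\frac{\lambda}{4kN},$$

$$\theta=\frac{\sigma^k}{3\cdot4^kN},\qquad \zeta=\frac{\theta\rho_b^{2k}}N,\qquad \Delta=\frac{\theta\rho_b}{2kN},$$

$$m_+=\Big\lceil\frac2{\zeta^2}\ln\frac{4N^2}\delta\Big\rceil,\qquad m=\Big\lceil\frac8\varepsilon\Big(m_++\ln\frac4\delta\Big)\Big\rceil .$$

> **Algorithm** Find-Equations
>
> **Inputs:** $k,n,\varepsilon,\delta,\nu_b$, and access to $\mathrm{RAT}_\nu$.
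>
> 1. Draw $m$ examples. If none is negative, output the constant 1. Otherwise, if fewer than $m_+$ are positive, output the constant 0.
> 2. For each $U$ with $|U|\le2k$, let $a_U$ be the average of $\chi_U$ over the first $m_+$ positive examples.
> 3. For $t=1,\,1-\Delta,\,1-2\Delta,\dots$, while $t\ge\rho_b$, form the matrix
> $$A_t(S,T)=t^{-|S\triangle T|}\,a_{S\triangle T}\qquad(|S|,|T|\le k).$$
> Stop at the first $t$ with $\lambda_{\min}(A_t)\le2\theta$, and put $A=A_t$.
> 4. Output $h_A=\{x:\ v(x)^{\top}(A+2\lambda I)^{-1}v(x)\le N/\varepsilon\}$. If Step 3 finds no $t$, or the inverse does not exist, output the constant 0.

*Fig. 1. Learning an algebraic class when the noise rate is unknown.*

Before proving Theorem 7 we give two lemmas. In both, the target $c$ is an intersection of $k$-algebraic sets, $P$ is a distribution on $c$, and $M=\mathrm E_P[v(x)v(x)^\top]$.

**Lemma 8.** *If $A$ is symmetric and $\|A-M\|\le\lambda$, then $h_A\subseteq c$ and $P(h_A)\ge1-\varepsilon$.*

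**Proof.** Put $B=A+2\lambda I$, so that $M+\lambda I\preceq B\preceq M+3\lambda I$. Then

$$\mathrm E_P[v^\top B^{-1}v]=\operatorname{tr}(B^{-1}M)\le N,$$

and Markov's inequality gives $P(h_A)\ge1-\varepsilon$.

Now let $x\notin c$. Some $k$-algebraic set $F\supseteq c$ omits $x$. Let $p=w^\top v$ be a $\tau$-equation for $F$ of height at most $W$. Since $P$ is supported on $F$,

$$w^\top Bw\le \mathrm E_P[p^2]+3\lambda\|w\|^2\le\tau^2+3\lambda W^2=4\tau^2 .$$

By Cauchy–Schwarz, $1\le p(x)^2\le(w^\top Bw)\,(v(x)^\top B^{-1}v(x))$. Thus $v(x)^\top B^{-1}v(x)\ge1/(4\tau^2)>N/\varepsilon$, and $x\notin h_A$. $\square$

For $0<r\le1$, let $M_r$ have entries $r^{|S\triangle T|}M(S,T)$. By (1), this is the moment matrix of $P$ after noise of rate $(1-r)/2$. The next lemma shows that leftover noise can be detected from the least eigenvalue.

**Lemma 9.** *For $0<r\le1$,*

$$\|M_r-M\|\le2kN(1-r),\qquad \lambda_{\min}(M_r)\ge\frac{(1-r)^k}{4^kN}.$$

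*If $c\ne\{0,1\}^n$, then $\lambda_{\min}(M)=0$.*

**Proof.** Each entry of $M_r-M$ has absolute value at most $1-r^{2k}\le2k(1-r)$. This gives the first bound.

For the second, let $p=w^\top v$ with $\|w\|=1$. Condition on the noiseless instance, and let $y$ be its version with noise of rate $(1-r)/2$. The variables $z_i=(-1)^{y_i}$ are independent, with means $\mu_i=\pm r$ and variance $1-r^2$. Write

$$p=\sum_{|S|\le k}b_S\prod_{i\in S}(z_i-\mu_i).$$

The height of $p$ is at least $\|w\|=1$ and at most $2^k\sqrt N\,\|b\|$. Hence

$$\mathrm E[p(y)^2]=\sum_S b_S^2(1-r^2)^{|S|}\ge(1-r)^k\|b\|^2\ge\frac{(1-r)^k}{4^kN}.$$

Averaging over the noiseless instance gives the same bound for $w^\top M_rw$.

If $c\ne\{0,1\}^n$, then $c$ lies in a $k$-algebraic proper subset of the cube. By Lemma 4, a nonzero polynomial of degree at most $k$ vanishes on $c$. Its coefficient vector lies in the kernel of $M$. $\square$

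**Proof of Theorem 7.** If negative examples have probability more than $\varepsilon$, then Step 1 sees none with probability at most $e^{-\varepsilon m}\le\delta/4$. If positive examples have probability more than $\varepsilon$, then a Chernoff bound shows that Step 1 sees fewer than $m_+$ of them with probability at most $e^{-\varepsilon m/8}\le\delta/4$. So Step 1 outputs a hypothesis of error more than $\varepsilon$ with probability at most $\delta/2$.

Condition on a sequence of labels for which Step 2 is reached. Then $c\ne\{0,1\}^n$. Let $P$ be $D$ conditioned on $c$. The instances used in Step 2 are independent draws from $\tilde P$. By (1) and Hoeffding's inequality, with probability at least $1-\delta/2$,

$$|a_U-\rho^{|U|}\mathrm E_P\chi_U|\le\zeta\qquad\text{for all }|U|\le2k.$$

Assume that this holds. Then

$$\|A_t-M_{\rho/t}\|\le N\zeta\rho_b^{-2k}=\theta\qquad(\rho\le t\le1). \tag{2}$$

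Let $t^*$ be the smallest grid point of Step 3 that is at least $\rho$. Then $1-\rho/t^*\le\Delta/\rho_b$, so Lemma 9 gives $\|M_{\rho/t^*}-M\|\le\theta$. Since $M$ is singular, (2) gives $\lambda_{\min}(A_{t^*})\le2\theta$. Step 3 therefore stops at some $t\ge t^*\ge\rho$.

For this $t$, put $r=\rho/t$. By (2) and the stopping rule, $\lambda_{\min}(M_r)\le3\theta$. Lemma 9 and the choice of $\theta$ now give $1-r\le\sigma$. Thus

$$\|A-M\|\le\theta+2kN\sigma\le\lambda .$$

By Lemma 8, $h_A$ has error at most $\varepsilon$.

For fixed $k$, the quantities $N$, $m$ and $1/\Delta$ are polynomially bounded. We may decrease $\varepsilon$, $\delta$ and $\rho_b$ to reciprocals of integers. The matrices then have rational entries of polynomial length. The test in Step 3 asks whether $A_t-2\theta I$ fails to be positive definite, so both it and Step 4 can be carried out by Gaussian elimination. $\square$

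### 3.2. No other class is learnable

We first show that a set without a good equation can be counterfeited: some distribution with substantial weight outside the set resembles a distribution inside it.

**Lemma 10.** *Let $F$ be a nonempty proper subset of $\{0,1\}^n$, let $0<\tau\le1/2$, and let $\gamma>0$. Let $K=-K$ be a nonempty compact convex set of functions from $\{0,1\}^n$ to $[-H,H]$. Then at least one of the following holds.*

(i) *There are distributions $P,P'$ with $P(F)=1$, $P'(F)\le1-\tau$, and $|\mathrm E_{P'}q-\mathrm E_Pq|\le\gamma$ for all $q\in K$.*

(ii) *There are $q\in K$, $|u|\le H$ and $0<s\le\tau/\gamma$ such that $p=s(q-u)$ satisfies $|p|\le\tau$ on $F$ and $p\ge1$ off $F$.*

**Proof.** The pairs $(P,P')$ with $P(F)=1$ and $P'(F)\le1-\tau$ form a compact convex set. If (i) fails, the minimax theorem gives a single $q\in K$ with $\mathrm E_{P'}q-\mathrm E_Pq>\gamma$ for all these pairs.

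Let $[u-\beta,u+\beta]$ be the smallest interval containing $q(F)$, and let $x\notin F$. Concentrate $P$ on a point of $F$ where $q$ is largest. Let $P'$ give weight $\tau$ to $x$, and weight $1-\tau$ to a point of $F$ where $q$ is smallest. We obtain

$$\tau\,(q(x)-u)>\gamma+(2-\tau)\beta\ge\gamma+\beta .$$

So (ii) holds with $s=\tau/(\gamma+\beta)$. $\square$

Counterfeits for just one label need not prevent learning, since the learner can rely on the other label. We now combine a counterfeit of the positive examples of one concept with a counterfeit of the negative examples of another. The argument uses induced distributions [11], and is in the spirit of the lower bound of Birkendorf et al. [3] for decision lists with hidden attributes.

**Lemma 11.** *Let $f(x)$ and $g(x')$ be concepts on disjoint sets of variables, and let $\tau,\kappa>0$. Suppose that there are distributions $P,P'$ for $x$ and $Q,Q'$ for $x'$ with*

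$$P(f=0)=0,\qquad P'(f=0)\ge\tau,\qquad d_{\rm TV}(\tilde P,\tilde P')\le\kappa,$$

$$Q(g=1)=0,\qquad Q'(g=1)\ge\tau,\qquad d_{\rm TV}(\tilde Q,\tilde Q')\le\kappa .$$

*Then learning $\{f,g\}$ on instances $(x,x')$ from $\mathrm{RAT}_\nu$, with $\varepsilon=\tau/5$ and $\delta=1/3$, requires at least $1/(3\kappa)$ examples, even if $\nu$ is known.*

**Proof.** Let $U$ be $P'$ conditioned on $f=0$, and let $V$ be $Q'$ conditioned on $g=1$. Consider the following two learning problems. In both, each label has probability $1/2$.

| Target | Positive instances | Negative instances |
|---|---|---|
| $f(x)$ | $P\times V$ | $U\times Q'$ |
| $g(x')$ | $P'\times V$ | $U\times Q$ |

All labels agree with the respective targets. Noise acts independently on $x$ and $x'$, so the two distributions of a noisy labeled example are within distance $\kappa$.

Pointwise, $P'\ge\tau U$ and $Q'\ge\tau V$. Both noiseless instance distributions are therefore at least $(\tau/2)\,U\times V$. On the support of $U\times V$ we have $f=0$ and $g=1$. So the errors of any hypothesis in the two problems sum to at least $\tau/2$, and no hypothesis has error at most $\tau/5$ in both.

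It follows that a successful learner's output distributions in the two problems are at distance at least $1/3$. If it draws at most $m$ examples, this distance is at most $m\kappa$. $\square$

**Proof of Theorem 6.** It remains to show that (a) implies (c). Choose an integer $a\ge1$ such that, for $\delta=1/3$ and $n\ge2$, the learner uses at most $(n/(\varepsilon\rho))^a$ examples. Put $d=4a$.

*Claim. Let $f\in C_{n_1}$ and $g\in C_{n_2}$, and let $0<\tau\le1/2$. Then $f^{-1}(1)$ or $g^{-1}(0)$ has a $\tau$-equation of degree at most $d$ and height at most $(5(n_1+n_2)/\tau)^d$.*

If $f$ or $g$ is constant, one of the polynomials $0$ and $1$ will do. Otherwise set

$$n=n_1+n_2,\qquad \varepsilon=\tau/5,\qquad L=n/\varepsilon,\qquad \rho=1/L,\qquad \gamma=L^{-2a}/5 .$$

Note that $L\ge10n$. With these parameters the learner uses at most $L^{2a}$ examples.

Apply Lemma 10 to each of $f^{-1}(1)$ and $g^{-1}(0)$. Take $K$ to be the set of polynomials $\sum_{|S|\le d}w_S\chi_S$ with $\|w\|\le1$, and take $H=(n+1)^{2a}$. If (ii) holds for either set, it supplies a $\tau$-equation of degree at most $d$ and height at most

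$$H/\gamma=5(n+1)^{2a}L^{2a}\le L^d,$$

as claimed.

Suppose instead that (i) holds for both sets. Let $P,P'$ be the resulting pair for $f^{-1}(1)$, and put $e_S=\mathrm E_{P'}\chi_S-\mathrm E_P\chi_S$. Then $\sum_{|S|\le d}e_S^2\le\gamma^2$, and $|e_S|\le2$ for all $S$. By Cauchy–Schwarz, Parseval's identity and (1),

$$d_{\rm TV}(\tilde P,\tilde P')\le\frac12\Big(\sum_S\rho^{2|S|}e_S^2\Big)^{1/2}\le\frac\gamma2+\Big(\sum_{j>d}(n\rho^2)^j\Big)^{1/2}. \tag{3}$$

Since $n\rho^2\le1/(10L)$, the last term is at most $L^{-d/2}/10=\gamma/2$. So the distance is at most $\gamma$. The same holds for the pair $Q,Q'$ obtained from $g^{-1}(0)$.

By closure under renaming, $f(x)$ and $g(x')$ both belong to $C_n$. Lemma 11 then forces the learner to use at least $1/(3\gamma)>L^{2a}$ examples. This contradiction proves the claim.

We must still choose one label that works for the whole class. There are three cases.

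*Case 1: for some $g\in C_{n_2}$ and some $0<\tau_0\le1/2$, the set $g^{-1}(0)$ has no $\tau_0$-equation of degree at most $d$.* Given $f\in C_{n_1}$ and $0<\tau\le1/2$, apply the claim with $\tau\tau_0$ in place of $\tau$. The equation it provides must be one for $f^{-1}(1)$. It is a $\tau$-equation of height at most $(Jn_1/\tau)^d$, where $J=10n_2/\tau_0$ does not depend on $f$ or $\tau$. Since $n_1/\tau\ge2$, the concept $f$ is $k$-algebraic for $k=d(1+\lceil\log_2J\rceil)$. Thus $C$ is algebraic.

*Case 2: for some $f\in C$ and some $0<\tau_0\le1/2$, the set $f^{-1}(1)$ has no $\tau_0$-equation of degree at most $d$.* The symmetric argument shows that $C$ is co-algebraic.

*Case 3: neither of these holds.* By Lemmas 4 and 5, every $f\in C$ has degree at most $16d^4$. Then $1-f$ is a $0$-equation for $f^{-1}(1)$ of height at most 1, so $C$ is algebraic. $\square$

**Remark.** Some closure assumption is necessary, since a class with just one concept for each $n$ can be learned without examples.

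### 3.3. Particular classes

A function is *unate* if it becomes monotone after some of its variables are negated. Halfspaces and decision lists of literals are unate. A *counting concept* depends only on the number of 1's in some set of variables.

**Corollary 12.** *Let $C$ be closed under renaming.*

(i) *If all concepts in $C$ are unate, then $C$ is learnable from* RAT *if and only if $C\subseteq k\mathrm{CNF}$ or $C\subseteq k\mathrm{DNF}$ for some $k$.*

(ii) *If $C$ consists of counting concepts, then it is learnable from* RAT *if and only if, for some $k$, every nonconstant concept accepts at most $k$ counts or every nonconstant concept rejects at most $k$ counts.*

(iii) *If $C$ is closed under complement, then it is learnable from* RAT *if and only if the number of relevant variables of its concepts is bounded.*

**Proof.** Sufficiency follows from Theorem 7 and the examples in Section 2.3. In (ii) we use the equation $\prod_j(t-t_j)$, where $t$ is the count and the $t_j$ are the accepted, or the rejected, values.

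For necessity, we may assume by Theorem 6 and symmetry that all concepts are $k$-algebraic. By Lemma 4, each $c\in C$ is the zero set of some $p$ of degree at most $k$.

(i) After negating variables, $c$ is monotone, and it is the conjunction of the minimal clauses that it implies. Take such a clause, of length $\ell$, and set all other variables to 1. Then $c$ becomes that clause. So $p$ becomes nonzero at exactly one point of an $\ell$-dimensional cube. Such a function has degree $\ell$, and hence $\ell\le k$.

(ii) Fix the uncounted variables, and average $p^2$ over all permutations of the counted ones. The result is a polynomial of degree at most $2k$ in the count. It vanishes at the accepted counts and at no rejected count. So a nonconstant $c$ accepts at most $2k$ counts.

(iii) By Lemma 5, $c$ has degree at most $16k^4$. A boolean function of degree $d$ has at most $d2^{d-1}$ relevant variables [15]. $\square$

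By (i), the class consisting of all monomials and all clauses is not learnable from RAT, although each of its two parts is. The next result shows that the height bound in Definition 3 cannot be dropped.

**Corollary 13.** *Consider the solution sets of single linear equations with integer coefficients. If the coefficients are bounded by a fixed polynomial in $n$, the class is polynomially learnable from* RAT. *If they are unrestricted, it is not learnable from* RAT.

**Proof.** The first statement follows from Theorem 7. The unrestricted class contains all monomials, so the argument for Corollary 12(i) shows that it is not co-algebraic. By Theorem 6, it remains to show that it is not algebraic.

Suppose that all its concepts are $k$-algebraic. Take $r\ge3$ blocks of $6k$ variables each. For $0\le j<r$, let $t_j$ be the number of 1's in block $j$, minus $2k$. Let $F$ be the solution set of $\sum_j2^jt_j=0$. Put $\tau=r^{-k-1}$, and take a $\tau$-equation $p$ for $F$ of degree at most $k$ and height at most $W=(6kr/\tau)^k$.

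Averaging $p^2$ over permutations within blocks gives a polynomial $R(t)$ of degree at most $2k$. On the integer points of $[-2k,4k]^r$ it satisfies $0\le R\le W^2$. It is at most $\tau^2$ at solutions, and $R(1,0,\dots,0)\ge1$.

A polynomial of degree at most $2k$ that is bounded by $B$ on a grid $\{0,\dots,2k\}^{r}$ has all coefficients $O_k(B)$. To see this, set the variables outside a given monomial to zero and interpolate in the at most $2k$ that remain.

Now put $t_j(u)=2u_{j+1}-u_j$, where $u_0=u_r=0$. For $u\in\{0,\dots,2k\}^{r-1}$, the point $t(u)$ is a solution in the above box. So $R(t(u))$, as a polynomial in $u$, has coefficients $O_k(\tau^2)$. Evaluating it at $u_j=2^{-j}$ for $1\le j<r$ gives

$$R(1,0,\dots,0,-2^{1-r})=O_k(r^{2k}\tau^2)=O_k(r^{-2}).$$

But $R$ itself has coefficients $O_k(W^2)$, so the left side is at least $1-O_k(W^22^{-r})$. Since $W$ is polynomial in $r$, this is a contradiction for large $r$. $\square$

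### 3.4. Comparison with other models

The random misclassification oracle leaves instances unchanged and reverses each label independently with a fixed probability below $1/2$.

**Corollary 14.** *If $C$ is closed under renaming and learnable from* RAT, *then it is learnable in polynomial time from statistical queries, and hence with random misclassification noise. The converse is false.*

**Proof.** By Theorem 6 and symmetry, assume that all concepts are $k$-algebraic. We use the notation of Section 3.1. Query the probability of a positive label with tolerance $\varepsilon/4$, and output 0 if the answer is at most $3\varepsilon/4$.

Otherwise this probability is at least $\varepsilon/2$. Each entry of $M$ is a quotient $\mathrm E_D[c\,\chi_U]/\mathrm E_D[c]$ with $|U|\le2k$. Queries of tolerance $\varepsilon\lambda/(8N)$ determine it to within $\lambda/N$, so Lemma 8 applies. Kearns [10] showed that polynomial-time statistical query algorithms can be simulated in polynomial time under random misclassification noise.

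For the converse, monomials and clauses are each efficiently learnable from statistical queries [10]. So is their union, by running both algorithms and keeping the better hypothesis. By Corollary 12, the union is not learnable from RAT. $\square$

In the $w$-RFA (restricted focus of attention) model of Ben-David and Dichterman [2] there is no noise. Instead, the learner names $w$ attributes before each example is drawn, and sees only those and the label. Birkendorf et al. [3] gave an information-theoretic criterion for learnability in that model. Our proof gives a description of the concepts themselves.

**Corollary 15.** *For a class closed under renaming, the conditions of Theorem 6 are equivalent to $w$-RFA learnability for some constant $w$. This holds whether the RFA learner is required to have polynomial sample size or polynomial running time.*

**Proof.** Each query in the proof of Corollary 14 reads at most $2k$ attributes. So (c) gives a polynomial-time $2k$-RFA learner.

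Conversely, suppose that a $w$-RFA learner uses at most $(n/\varepsilon)^a$ examples when $\delta=1/3$. Increase $a$ so that $d=4a\ge w$, and repeat the proof of Theorem 6. In place of (3), Cauchy–Schwarz and Parseval's identity show that the marginals of $P$ and $P'$ on any set of at most $w$ attributes are within distance $\gamma/2$. The same holds for $Q$ and $Q'$. Whichever attributes the learner names, its next observations in the two problems of Lemma 11 are thus within distance $\gamma/2$. Coupling them one at a time gives the same contradiction, and the rest of the proof is unchanged. $\square$

### 3.5. A fixed noise rate

The proof that (a) implies (c) runs the learner at the rate $\nu=(1-\varepsilon/n)/2$. Some use of rates near $1/2$ is unavoidable. Parities of at most $\log_2n$ variables are neither algebraic nor co-algebraic, by the argument for Corollary 12(ii). Yet for each fixed known $\nu<1/2$, polynomially many examples suffice to estimate all their correlations with the label using (1). The degree of this polynomial grows as $\nu$ approaches $1/2$.

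For unate classes closed under fixing variables, this cannot happen. The reason is the following bound.

**Theorem 16.** *Let $f$ be a clause on $\ell$ distinct variables, and let $g$ be a monomial on $\ell$ other variables. Let $0<\nu<1/2$ and $\nu\ell\ge729$. Then learning $\{f,g\}$ from $\mathrm{RAT}_\nu$ with $\varepsilon=1/10$ and $\delta=1/3$ requires at least $\frac13\,2^{(\nu\ell)^{1/3}/9}$ examples, even if $\nu$ is known.*

The counterfeit distribution needed here is essentially the one behind the lower bounds for population recovery of De, O'Donnell and Servedio [6] and Polyanskiy, Suresh and Wu [16]. We derive it in the form that Lemma 11 requires.

**Proof.** Let $d=\lfloor(\nu\ell)^{1/3}/9\rfloor\ge1$. Apply Lemma 10 with $F=\{0,1\}^\ell\setminus\{0^\ell\}$, $\tau=1/2$ and $\gamma=2^{-d}$. Let $K$ consist of the functions $x\mapsto\mathrm E\,\varphi(\tilde x)$ with $|\varphi|\le1$, so that $H=1$.

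Suppose that (ii) holds. After dividing by $p(0^\ell)$, we have $p(x)=\mathrm E\,\psi(\tilde x)$ with $|\psi|\le2^d$, where $p(0^\ell)=1$ and $|p|\le1/2$ elsewhere. Let $G(t)=\sum_jG_jt^j$ be the expectation of $p(x)$ when the bits of $x$ are independently 1 with probability $t$. Then $|G|\le1$ on $[0,1]$, and $G'(0)\le-\ell/2$.

For such a random $x$, the bits of $\tilde x$ are independently 1 with probability $\nu+\rho t$. Let $y$ have independent bits of mean $\nu$, and put $\xi_i=\rho(y_i-\nu)/(\nu(1-\nu))$. Changing measure gives

$$G(t)=\mathrm E\Big[\psi(y)\prod_{i=1}^\ell(1+t\xi_i)\Big].$$

The $\xi_i$ are independent, with mean zero and variance $\rho^2/(\nu(1-\nu))\le1/\nu$. By Cauchy–Schwarz, for $j\ge1$,

$$|G_j|\le2^d\binom \ell j^{1/2}\nu^{-j/2}\le2^d\Big(\frac{e\ell}{\nu j}\Big)^{j/2}.$$

Put $t_0=\frac12\sqrt{\nu d/(e\ell)}\le1$. On $[0,t_0]$, the terms of $G$ of degree above $d$ contribute at most $2^d\sum_{j>d}2^{-j}=1$. So the part of $G$ of degree at most $d$ is bounded by 2 there.

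By A. A. Markov's inequality, a polynomial of degree at most $d$ that is bounded by $B$ on an interval of length $t_0$ has derivative at most $2Bd^2/t_0$ there in absolute value. Hence $\ell/2\le4d^2/t_0$, which gives $\nu\ell\le256e\,d^3<729d^3$. This contradicts the choice of $d$.

So (i) holds, and its two distributions satisfy $d_{\rm TV}(\tilde P,\tilde P')\le2^{-d-1}$. Each of $f^{-1}(1)$ and $g^{-1}(0)$ is obtained from $F$ by negating variables, and negation commutes with the noise. Lemma 11 now gives the lower bound $2^{d+1}/3$, which implies the stated one. $\square$

Call $C$ *closed under fixing variables* if, for $n\ge2$, assigning a value to a variable of a concept in $C_n$ always yields a concept in $C_{n-1}$.

**Corollary 17.** *Let $C$ be a class of unate concepts that is closed under renaming and under fixing variables. Then exactly one of the following holds.*

(i) *$C$ lies in $k\mathrm{CNF}$ or in $k\mathrm{DNF}$ for some $k$, and $C$ is polynomially learnable from* RAT.

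(ii) *For every fixed $0<\nu<1/2$, learning $C_n$ from $\mathrm{RAT}_\nu$ with $\varepsilon=1/10$ and $\delta=1/3$ requires $2^{\Omega(n^{1/3})}$ examples, even if $\nu$ is known.*

**Proof.** If $C$ lies in some $k$CNF or $k$DNF, apply Theorem 7. Otherwise, fixing variables as in the proof of Corollary 12(i) shows that $C_\ell$ contains both a clause and a monomial of length $\ell$, for every $\ell$. Take $\ell=\lfloor n/2\rfloor$, place the two concepts on disjoint sets of variables, and apply Theorem 16. $\square$
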